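# A Short Convergence Proof for a Relaxed Extragradient Method by Invariant Balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Siriyan and Kangtunyakarn for a variational inequality and a general system of variational inequalities. The setting is a real Hilbert space, with inverse strongly monotone mappings, the usual step-size bounds and a common solution. We show that every ball about the intended limit is eventually invariant under the iteration maps. These maps also contract distances, and convergence follows. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no lemma on real sequences. The control sequences in $[0,1]$ need only satisfy $\alpha_n\to0$ and $\sum\alpha_n\beta_n=\infty$.

**Keywords:** fixed point; averaged mappings; variational inequalities; invariant balls.

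**2010 Mathematics Subject Classification:** 47H09; 47H10; 49J40.

## 1 Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(S)$ is the fixed point set of a mapping $S$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $\alpha\in(0,1)$. A bounded linear operator $A$ on $H$ is *strongly positive* with coefficient $\bar\gamma>0$ if
$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2\qquad(x\in H).$$
A mapping $D$ is *$d$-inverse strongly monotone*, where $d>0$, if on its domain
$$\langle x-y,Dx-Dy\rangle\ge d\|Dx-Dy\|^2 .$$

The *variational inequality* for $D$, studied by Lions and Stampacchia [1], has the solution set
$$VI(C,D)=\{u\in C:\langle Du,x-u\rangle\ge0\ \text{ for all }x\in C\}.$$
In 2008, Ceng, Wang and Yao [2] considered the *general system of variational inequalities*, which asks for $(x^*,y^*)\in C\times C$ with
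$$
\begin{aligned}
\langle\lambda_1D_1y^*+x^*-y^*,\,x-x^*\rangle&\ge0\qquad(x\in C),\\
\langle\lambda_2D_2x^*+y^*-x^*,\,x-y^*\rangle&\ge0\qquad(x\in C).
\end{aligned}\tag{1.1}
$$
The case $D_1=D_2$ is due to Verma [3]. The relaxed extragradient method of [2] is built on the mapping
$$G=P_C(I-\lambda_1D_1)P_C(I-\lambda_2D_2).\tag{1.2}$$

In 2018, Siriyan and Kangtunyakarn combined this mapping with the iterations of Mann [4] and of Marino and Xu [5].

**Theorem 1.1** ([6, Theorem 3.1]). *Let $D,D_1,D_2:C\to H$ be $d,d_1,d_2$-inverse strongly monotone, let $\lambda\in(0,2d)$ and $\lambda_1,\lambda_2\in(0,2\min\{d_1,d_2\})$, and suppose that $\Omega=F(G)\cap VI(C,D)\ne\emptyset$. Let $f$ be an $\alpha$-contraction on $H$. Let $A=\sum_{k=1}^Nc_kA_k$, where $A_k$ is strongly positive with coefficient $\gamma_k$. Put $\bar\gamma=\min_k\gamma_k$ and let $0<\gamma<\bar\gamma/(2\alpha)$. Starting from $x_1\in C$, set*
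$$
\begin{aligned}
y_n&=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Gx_n,\\
x_{n+1}&=(1-\beta_n)x_n+\beta_nP_C(I-\lambda D)y_n,
\end{aligned}\tag{1.3}
$$
*where*

(i) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$0<b\le\beta_n\le c<1$;*

(iii) *$0<c_k<1$ and $\sum c_k=1$;*

(iv) *$\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.*

*Then $\{x_n\}$ converges strongly to $x_0=P_\Omega(I-A+\gamma f)x_0$, and $(x_0,y_0)$ solves (1.1), where $y_0=P_C(x_0-\lambda_2D_2x_0)$.*

The point $y_n$ can leave $C$. So (1.3) presupposes either that every $y_n$ lies in $C$, or that $D$ is given, and $d$-inverse strongly monotone, on all of $H$. We cover both readings.

The proof in [6] bounds the iterates, shows that $x_{n+1}-x_n\to0$, shows that several residuals vanish, and estimates an upper limit. It ends with a second application of Xu's lemma on recursive inequalities [7].

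Shorter routes to theorems of this kind are known, and a short proof of the theorem of [2] appears in [8]. Suzuki [9] and Aoyama and Kimura [10] reduce viscosity and steepest descent schemes to Halpern's iteration. For strongly nonexpansive mappings with a fixed point, that iteration converges as soon as $\alpha_n\to0$ and $\sum\alpha_n=\infty$; see Saejung [11] and Aoyama and Toyoda [12]. The proof in [12] bounds the orbit, uses Maingé's lemma [13] to handle its possible oscillation, and then applies Xu's lemma. Other arguments put these last two steps into a single lemma on real sequences, as in He and Yang [14] and Barros et al. [15, Lemma 3.1].

In this paper that analysis of the orbit is replaced by one statement about the iteration maps: *for large $n$, the $n$th map sends the ball of radius $\varepsilon$ about $x_0$ in $C$ into itself.* An orbit restarted at $x_0$ therefore stays in the ball, and by contraction the given orbit approaches it. Only one compactness argument is needed, and it takes place in a set that is bounded by definition.

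The ingredients have precedents. Lemmas 2.1 and 2.2 are standard [16], and we include their proofs. Deducing a small residual from a small loss of distance is the strong nonexpansiveness of Bruck and Reich [17], which is used in the same way in [11, 12]. Comparison with a conveniently chosen second orbit occurs in Bauschke [18] and in [9, 10]. The contribution here is the invariance statement and the proof it yields, which I have not seen elsewhere. The proof also removes (iv), weakens (ii) and doubles the range of $\gamma$, though such relaxations are to be expected from [9–12].

## 2 Preliminaries

We take three textbook facts for granted [16]: Banach's contraction principle, the weak sequential compactness of bounded closed convex subsets of $H$, and the characterization
$$z=P_Cx\iff z\in C\ \text{ and }\ \langle x-z,y-z\rangle\le0\ \text{ for all }y\in C.\tag{2.1}$$

Call a mapping $S$ *averaged* if there is $M>0$ such that, for all $x,y$ in its domain,
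$$\|(I-S)x-(I-S)y\|^2\le M\big(\|x-y\|^2-\|Sx-Sy\|^2\big).\tag{2.2}$$
Such a mapping is nonexpansive.

**Lemma 2.1.** *The following mappings are averaged:*

(i) *the projection onto a nonempty closed convex set;*

(ii) *$I-\lambda D$, if $D$ is $d$-inverse strongly monotone and $0<\lambda<2d$;*

(iii) *a composition of averaged mappings.*

*Proof.* (i) For a projection $P$, (2.1) gives $\langle(I-P)x-(I-P)y,\,Px-Py\rangle\ge0$. This is (2.2) with $M=1$.

(ii) The left side of (2.2) is $\lambda^2\|Dx-Dy\|^2$, and the bracket is at least $\lambda(2d-\lambda)\|Dx-Dy\|^2$. Take $M=\lambda/(2d-\lambda)$.

(iii) Let $S_1,S_2$ satisfy (2.2) with a common $M$. Write $I-S_2S_1=(I-S_1)+(I-S_2)S_1$ and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. The two brackets telescope, so $S_2S_1$ satisfies (2.2) with $2M$. □

**Lemma 2.2.** *Let $S:C\to C$ be nonexpansive. Then $F(S)$ is closed and convex. If $z_j\in C$, $z_j\rightharpoonup q\in C$ and $z_j-Sz_j\to0$, then $Sq=q$.*

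*Proof.* For $x\in C$, the function $\ell_x(z)=\|Sx-z\|^2-\|x-z\|^2$ is continuous and affine in $z$. A point $z\in C$ is fixed if and only if $\ell_x(z)\le0$ for every $x\in C$ (for "if", take $x=z$). This proves the first assertion.

For the second, $\{z_j\}$ is bounded and $\|Sq-z_j\|\le\|q-z_j\|+\|Sz_j-z_j\|$. Hence $\|Sq-q\|^2=\ell_q(q)=\lim_j\ell_q(z_j)\le0$. □

## 3 Main Results

The set $K$ below is the domain of $D$. The choices $K=C$ and $K=H$ give the two readings of (1.3).

**Theorem 3.1.** *Let $C\subset K$ be nonempty closed convex subsets of a real Hilbert space $H$. Let $D:K\to H$ and $D_1,D_2:C\to H$ be $d,d_1,d_2$-inverse strongly monotone, and let $\lambda\in(0,2d)$ and $\lambda_i\in(0,2d_i)$. Define $G$ by (1.2), put $T=P_C(I-\lambda D)P_K$, and suppose that $\Omega=F(G)\cap VI(C,D)\neq\emptyset$. Let $f$ be an $\alpha$-contraction on $H$, let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\alpha$. Starting from $x_1\in C$, set*
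$$
\begin{aligned}
y_n&=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Gx_n,\\
x_{n+1}&=(1-\beta_n)x_n+\beta_nTy_n,
\end{aligned}\tag{3.1}
$$
*where $\alpha_n,\beta_n\in[0,1]$ satisfy*

(i) *$\alpha_n\to0$;*

(ii) *$\sum\alpha_n\beta_n=\infty$.*

*Then exactly one point satisfies $x_0=P_\Omega(I-A+\gamma f)x_0$, and $\{x_n\}$ converges strongly to it. Moreover, $(x_0,y_0)$ solves (1.1), where $y_0=P_C(x_0-\lambda_2D_2x_0)$.*

*Proof.* By Lemma 2.1, $G:C\to C$ and $T:H\to C$ are averaged. By (2.1), $F(T)=VI(C,D)$. So $\Omega=F(G)\cap F(T)$, which is closed and convex by Lemma 2.2. Put
$$V_t=t\gamma f+(I-tA)G,$$
so that $y_n=V_{\alpha_n}x_n$. There are three steps.

**Step 1.** *$V_t$ is a contraction for small $t>0$, and $x_0$ exists.*

Let $\kappa=(\bar\gamma-\gamma\alpha)/2$, and choose $\tau>0$ with $\tau\bar\gamma\le1$ and $\tau\|A\|^2\le2\kappa$. For $0\le t\le\tau$ and $h\in H$,
$$\|(I-tA)h\|^2\le(1-2t\bar\gamma+t^2\|A\|^2)\|h\|^2\le\big(1-t(\bar\gamma-\kappa)\big)^2\|h\|^2 .$$
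Since $t\gamma\alpha+1-t(\bar\gamma-\kappa)=1-\kappa t$, it follows that
$$V_t\ \text{ and }\ I-tA+t\gamma f\ \text{ are }(1-\kappa t)\text{-Lipschitz}\qquad(0\le t\le\tau).\tag{3.2}$$
Thus $P_\Omega(I-tA+t\gamma f)$ has a unique fixed point $x_0$ when $t=\tau$. By (2.1), for any $t>0$ this fixed point equation says that $x_0\in\Omega$ and
$$\langle v,q-x_0\rangle\le0\quad(q\in\Omega),\qquad\text{where }v=\gamma f(x_0)-Ax_0.\tag{3.3}$$
The condition does not involve $t$, so $x_0$ is also the unique fixed point for $t=1$.

The equation $Gx_0=x_0$ reads $x_0=P_C(y_0-\lambda_1D_1y_0)$. Applying (2.1) to this and to the definition of $y_0$ gives (1.1).

**Step 2.** *Let $\varepsilon>0$ and $B=\{z\in C:\|z-x_0\|\le\varepsilon\}$. Then $TV_t(B)\subset B$ for all sufficiently small $t\ge0$.*

Suppose not. Then there are $t_j\to0$ in $[0,\tau]$ and $z_j\in B$ such that $w_j=V_{t_j}z_j$ satisfies $\|Tw_j-x_0\|>\varepsilon$. Passing to a subsequence, we may assume that $z_j\rightharpoonup q\in B$.

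The Lipschitz mapping $\gamma f-AG$ is bounded on $B$, so $w_j-Gz_j=t_j(\gamma f-AG)z_j\to0$. Since $T$ and $G$ are nonexpansive and fix $x_0$,
$$\varepsilon<\|Tw_j-x_0\|\le\|w_j-x_0\|\le\|Gz_j-x_0\|+o(1)\le\|z_j-x_0\|+o(1)\le\varepsilon+o(1).$$
All four norms therefore tend to $\varepsilon$. Now (2.2) with $y=x_0$ gives $z_j-Gz_j\to0$ and $w_j-Tw_j\to0$. Hence $w_j-z_j\to0$, and so $z_j-Tz_j\to0$. By Lemma 2.2, $q\in\Omega$.

On the other hand, $V_tx_0=x_0+tv$. By (3.2) and $\|w_j-x_0\|>\varepsilon$,
$$(1-\kappa t_j)\varepsilon^2\ \ge\ \|w_j-x_0-t_jv\|^2\ >\ \varepsilon^2-2t_j\langle v,w_j-x_0\rangle .$$
This forces $t_j>0$ and $\langle v,w_j-x_0\rangle>\kappa\varepsilon^2/2$. Since $w_j\rightharpoonup q$, we get $\langle v,q-x_0\rangle\ge\kappa\varepsilon^2/2$, contradicting (3.3).

**Step 3.** *$x_n\to x_0$.*

Fix $\varepsilon>0$. We have $x_{n+1}=W_nx_n$, where
$$W_n=(1-\beta_n)I+\beta_nTV_{\alpha_n}:C\to C .$$
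By (i), (3.2), Step 2 and the convexity of $B$, there is $m$ such that every $W_n$ with $n\ge m$ is $(1-\kappa\alpha_n\beta_n)$-Lipschitz and maps $B$ into $B$.

Restart the iteration at $x_0$ by putting $u_m=x_0$ and $u_{n+1}=W_nu_n$. Then $u_n\in B$ for all $n\ge m$, so
$$\|x_n-x_0\|\le\varepsilon+\|x_n-u_n\|\le\varepsilon+\|x_m-x_0\|\prod_{j=m}^{n-1}(1-\kappa\alpha_j\beta_j).$$
The product tends to $0$ by (ii). As $\varepsilon$ was arbitrary, $x_n\to x_0$. □

**Corollary 3.2.** *Theorem 1.1 holds under either reading of (1.3), even without condition (iv).*

*Proof.* By condition (iii) of Theorem 1.1, $A=\sum c_kA_k$ is strongly positive with coefficient $\bar\gamma$. Conditions (i) and (ii) of that theorem give $\sum\alpha_n\beta_n\ge b\sum\alpha_n=\infty$. Take $K=C$ if all $y_n$ lie in $C$, and $K=H$ if $D$ is given on $H$. In both cases $P_Ky_n=y_n$, so (3.1) is (1.3) and Theorem 3.1 applies. □

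Taking $D_1=D_2$ gives the corresponding result for Verma's system, [6, Corollary 3.1].

**Remark 3.3.** The proof in [6] uses the estimate $\|I-tA\|\le1-t\bar\gamma$. It holds for small $t$ when $A$ is self-adjoint, but it can fail otherwise, as the next example shows. Step 1 does not need self-adjointness.

## 4 Example and Numerical Results

**Example 4.1.** Let $H=K=C=\mathbb R^2$, let $D=D_1=D_2$ be the mapping $(s,r)\mapsto(0,r)$, and let $\lambda=\lambda_1=\lambda_2=1$. Then $G=T$ is the projection onto $\Omega=\mathbb R\times\{0\}$. Take
$$A(s,r)=(s-r,\,s+r),\qquad f(s,r)=\tfrac12(s+1,\,r),\qquad\gamma=1 .$$
Here $\bar\gamma=1$, $\alpha=\frac12$ and $x_0=(1,0)$. Note that $\|I-tA\|=\sqrt{(1-t)^2+t^2}>1-t\bar\gamma$ for every $t>0$.

For $x_n=(s_n,r_n)$, the scheme (3.1) becomes
$$s_{n+1}-1=\big(1-\tfrac12\alpha_n\beta_n\big)(s_n-1),\qquad r_{n+1}=(1-\beta_n)r_n .$$
If $s_1\neq1$, then $s_n\to1$ exactly when $\sum\alpha_n\beta_n=\infty$. So condition (ii) of Theorem 3.1 cannot be weakened.

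Now let $\beta_n=\frac12$ for odd $n$ and $\beta_n=1$ for even $n$, and let $\alpha_n=2/((n+3)\beta_n)$. Theorem 3.1 applies, although conditions (ii) and (iv) of Theorem 1.1 fail. We obtain $s_n=1+3(s_1-1)/(n+2)$, and $r_n=0$ for $n\ge3$.

| $n$ | $x_n$ for $x_1=(-9,10)$ | $x_n$ for $x_1=(11,10)$ |
|---|---|---|
| 2 | $(-6.5,\ 5)$ | $(8.5,\ 5)$ |
| 3 | $(-5,\ 0)$ | $(7,\ 0)$ |
| 28 | $(0,\ 0)$ | $(2,\ 0)$ |
| 298 | $(0.9,\ 0)$ | $(1.1,\ 0)$ |
| 2998 | $(0.99,\ 0)$ | $(1.01,\ 0)$ |

Table 1: Exact iterates from two starting points.
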